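\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{One Extra Slot Breaks the $\sqrt{NT}$ Barrier for Capacitated
MNL-Bandit Assortment Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With $N$ items, $T$ customers and capacity $K\le N/4$, the multinomial logit
(MNL) bandit has worst-case regret $\Omega(\min\{T,\sqrt{NT}\})$. We show that
$N$ and $T$ decouple as soon as the retailer may display one more item than the
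clairvoyant benchmark. With $s\ge1$ extra slots and $K+s\le N/4$, the minimax
regret is of order $\sqrt T+\min\{T,\sqrt{NT},NK/s\}$, up to a factor $\log N$
in the second term. No bound on the preference weights is assumed. The logarithm
is necessary in general, and disappears when the no-purchase probability is
bounded below. For equal revenues the regret is $\Theta(NK/s)$ at all long
horizons. The upper bounds extend to arbitrary downward-closed constraints.
\end{abstract}

\begin{keyword}
dynamic assortment selection \sep multinomial logit choice model \sep
minimax regret \sep resource augmentation
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study a retailer who learns which of $N$ items to display under the
multinomial logit (MNL) choice model. Item $i$ has a known revenue
$r_i\in[0,1]$ and an unknown preference weight $v_i>0$. In each of $T$ periods
the retailer offers an assortment $S_t\subseteq[N]$, chosen (possibly at random)
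in the light of past sales. The customer buys $i\in S_t$ with probability
$v_i/(1+v(S_t))$, where $v(S):=\sum_{i\in S}v_i$, and otherwise buys nothing.
The retailer sees this choice and earns revenue $Y_t$, with conditional mean
$R(S_t)$, where
\[
R(S):=\frac{\sum_{i\in S}r_iv_i}{1+v(S)}.
\]

Two very different rates are known. Under a capacity constraint
$|S_t|\le K\le N/4$, Chen and Wang \cite{CW} proved that every policy has
worst-case regret $\Omega(\min\{T,\sqrt{NT}\})$, even when all revenues are
equal. This matches, up to logarithms, the upper bounds of \cite{AAGZ,AAGZ2} for
$v_i\le1$; see \cite{SG} for larger weights. Without the constraint, the minimax
regret is $\Theta(\sqrt T)$ regardless of $N$ \cite{CWZ}. A capacity constraint
thus multiplies the cost of learning by $\sqrt N$, which is serious for a large
catalogue.

We ask how much extra capacity is needed to remove this factor. Let the retailer
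offer up to $K+s$ items, and keep the benchmark of \cite{CW}:
\[
\reg(N,T,K,s):=\inf_{\pi:\,|S_t|\le K+s}\ \sup_{v,r}\
\E\sum_{t=1}^T\Big[\max_{|S|\le K}R(S)-R(S_t)\Big].
\]
For $K+s<N$ the best worst-case guarantee we know of is the rate
$\widetilde O(\sqrt{NT})$ inherited from capacity $K+s$. Our main result shows
that a single extra slot changes the rate, and determines the value of each
further slot. We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{thm:main}
Let $K,s\ge1$ be integers with $K+s\le N/4$, and put
\[
M:=\min\{T,\ \sqrt{NT},\ NK/s\}.
\]
There are absolute constants $c,C>0$ such that the following hold for all
$T\ge1$.
\begin{enumerate}
\item[(a)] $c(\sqrt T+M)\le\reg(N,T,K,s)\le C(\sqrt T+M\log N)$.
\item[(b)] Let $K\ge2$ and $V\ge1$. Over the instances in which $v(S)\le V$
whenever $|S|\le K+s$, the minimax regret lies between $c(\sqrt T+M)$ and
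$CV^2(\sqrt T+M)$.
\item[(c)] Over the instances with $r_1=\dots=r_N=1$ and arbitrary weights, the
minimax regret is $\asymp M$.
\item[(d)] $\reg(N,T,1,s)\asymp\sqrt T+(N/s)\log(1+Ts/N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
One extra slot gives regret $O(\sqrt T+NK\log N)$, and ten percent more slots
give $O(\sqrt T+N\log N)$. For equal revenues, the case used in \cite{CW}, one
extra slot makes the regret bounded in $T$. Part (d) with $s=1$ and $T=N^2$
shows that the logarithm in (a) cannot be dropped.
\end{remark}

\begin{remark}
Extra slots do not supply a fixed bonus that could absorb the regret: on a given
instance they may be worth arbitrarily little, or nothing. In the latter case our
upper bounds concern the ordinary regret. For example, in the usual problem with
capacity $L$, one policy has regret $O(\sqrt T+NL\log N)$ on all instances that
have an optimal assortment of size less than $L$. Unlike gap-dependent bounds
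\cite{Yang}, this needs no separation between assortments.
\end{remark}

The upper bounds are not specific to cardinality constraints. Let
$\cB\subseteq\cA$ be families of subsets of $[N]$, both closed under taking
subsets, and suppose $\cB$ contains all singletons. The benchmark is restricted
to $\cB$ and the retailer to $\cA$. Write $\conv(\cdot)$ for the convex hull of
the indicator vectors of a family. For $\epsilon>0$, call $\cA$ an
\emph{$\epsilon$-enlargement} of $\cB$ if
\begin{enumerate}
\item[(E1)] for all $x,q\in\conv(\cB)$, the vector with coordinates
$y_i=(x_i+\epsilon q_i)/(1+\epsilon q_i)$ lies in $\conv(\cA)$;
\item[(E2)] each member of $\cA$ is a union of at most $2+\epsilon$ members of
$\cB$.
\end{enumerate}
Capacity $K+s$ is an $(s/K)$-enlargement of capacity $K$, because
$y\in[0,1]^N$ and $\sum_iy_i\le K+s$. For an arbitrary $\cB$, the unions of
$m\ge2$ members form an $(m-1)$-enlargement. Indeed, the union of one random set
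with marginals $x$ and $m-1$ independent sets with marginals $q$ misses $i$ with
probability $(1-x_i)(1-q_i)^{m-1}\le1-y_i$, and items can then be deleted at
random to obtain the marginals $y$.

\begin{theorem}\label{thm:upper}
Let $\cA$ be an $\epsilon$-enlargement of $\cB$, and put $\Gamma:=N/\epsilon$
and $z:=\max_{S\in\cB}R(S)$. In each case below there is a policy that offers
only members of $\cA$, does not know $T$, and has regret
$\E\sum_{t\le T}(z-Y_t)$ at most
\begin{enumerate}
\item[(a)] $C\big(\sqrt T+\Gamma\log(1+T/\Gamma)\big)$ on all instances;
\item[(b)] $CV^2(\sqrt T+\Gamma)$ if $V\ge1$ and $v(S)\le V$ for all $S\in\cA$;
\item[(c)] $C(1+\Gamma)$ if $r_1=\dots=r_N=1$.
\end{enumerate}
Here $C$ is an absolute constant.
\end{theorem}

In particular, under any downward-closed constraint, a retailer who may merge
two feasible assortments has regret $O(\sqrt T+N\log N)$.

Giving a less informed decision maker more resources is a classical idea in
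online algorithms \cite{ST} and in auctions \cite{BK}. The closest learning
results compare the best of several probed arms with a single arm. Bhaskara et
al.\ \cite{BGIKM} obtain regret $O(N^2\log T)$ for stochastic bandits with two
probes, and $O(N^2)$ with three probes whose rewards are all observed. Falck and
Orton \cite{FO} trade the number of arms played against adversarial regret. It
is also known that regret against a fixed fraction, below one, of the optimum
can be bounded in $T$ \cite{ACFS,Approx}. Our comparison is with the full value
of the best feasible assortment.

We use several known devices. Repeating an assortment until a customer declines
to buy is from \cite{AAGZ}. For the uncapacitated problem, searching over revenue
thresholds is used in \cite{CWZ}, and stochastic approximation of the threshold
in \cite{PdB}. Our selection rule is related to log-barrier and inverse-gap
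exploration \cite{AL,FK}, and its tapered optimism to MOSS \cite{AB}. The walk in
Section \ref{sec:search} is in the spirit of noisy search \cite{FRPU}. The lower
bound $\Omega(M)$ adapts the neighboring-set argument of \cite{CW}.

A gap of at most $\log N$ remains in the second term of Theorem
\ref{thm:main}(a). We do not know whether the logarithm is needed for large $K$,
and leave this as an open question.

\section{Roadmap of the proof}

An assortment satisfies $R(S)\ge\theta$ exactly when
$\sum_{i\in S}v_i(r_i-\theta)\ge\theta$. If $S^*\in\cB$ attains $z$, then
$\sum_{i\in S^*}v_i(r_i-z)=z$, and hence
\begin{equation}\label{eq:target}
\sum_{i\in S^*}v_i(r_i-\theta)^+\ge z\ge\theta\qquad\text{for all }\theta\le z.
\end{equation}
Meeting a revenue \emph{target} $\theta$ is therefore a linear problem in the
unknown weights, with \emph{margins} $(r_i-\theta)^+$ as coefficients.

The first step solves this linear problem at total cost $O(\Gamma)$ over an
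infinite horizon. We choose a point $x\in\conv(\cB)$ and inflate it to inclusion
probabilities $y\in\conv(\cA)$. The point $x$ maximizes a concave function whose
optimality condition, Eq.~(\ref{eq:foc}), says that the items we add to any
benchmark set outweigh the items we omit from it by a definite factor. This
factor pays both for exploration and for small relative errors in the estimated
weights. Larger errors are summable (Lemma \ref{lem:est}), which gives the key
Lemma \ref{lem:rule}. Lemma \ref{lem:follow} converts it into a revenue guarantee
for any fixed target $\theta\le z$.

The second step finds the target. This is a one-dimensional problem, which is
why $\sqrt T$ is not multiplied by a function of $N$. With equal revenues no
search is needed, and with bounded weights a running average suffices. In
general we use a random walk on a ladder of targets (Lemma \ref{lem:phase}).

Section \ref{sec:main} deduces the upper bounds of Theorem \ref{thm:main} and
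proves the lower bounds. Throughout, $c$ and $C$ denote positive absolute
constants that may change from line to line.

\section{Proof of Theorem \ref{thm:upper}}

Put $\lambda:=\epsilon/2$ and $\gamma:=\lambda/(2+\lambda)\in(0,1)$, so that
\begin{equation}\label{eq:gamma}
(1-\gamma)(1+\lambda)=1+\gamma,\qquad(1-\gamma)\lambda=2\gamma.
\end{equation}

In a \emph{round}, one assortment is offered repeatedly, up to and including the
first period without a purchase. Rounds are indexed by $\tau$. Let $S_\tau$ be
the assortment of round $\tau$, let $X_{\tau,i}$ be the number of sales of item
$i$ in it, and let $\cF_\tau$ be the history at its end.

A round can be generated by independent Poisson processes, of rate $v_i$ for each
$i\in S_\tau$ and rate $1$ for the no-purchase option. Thus, given
$\cF_{\tau-1}$, $S_\tau$ and a standard exponential variable $\chi$, the
$X_{\tau,i}$ are independent and Poisson with means $v_i\chi$. It follows that,
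given $\cF_{\tau-1}$ and $S_\tau$, each $X_{\tau,i}$ with $i\in S_\tau$ is
geometric on $\{0,1,\dots\}$ with mean $v_i$. Under the same conditioning, for
$g\in[0,1]^N$ and $\mu=\sum_{i\in S_\tau}g_iv_i$,
\begin{equation}\label{eq:moments}
\E\sum_{i\in S_\tau}g_iX_{\tau,i}=\mu,\qquad
\E\Big(\sum_{i\in S_\tau}g_iX_{\tau,i}\Big)^2\le2\mu^2+\mu.
\end{equation}

\subsection{Estimating the weights}

The counts of item $i$ in the successive rounds that offer it are i.i.d. If there
are only finitely many such rounds, extend the sequence by independent copies.
Let $\hat v_{i,k}$ be the average of this sequence up to and including its $k$th
nonzero term. Define
\[
\bar v_{i,k}:=\begin{cases}0,&0\le k\le8,\\(1+\beta_k)\hat v_{i,k},&k\ge9,\end{cases}
\qquad\text{where }\beta_k:=\gamma^{-1/2}k^{-3/4}.
\]
We measure overestimation and underestimation beyond the tolerance $\gamma$ by
\[
o_{i,k}:=\Big(\frac{\bar v_{i,k}}{v_i}-1-\gamma\Big)^+,\qquad
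d_{i,k}:=\begin{cases}2,&k\le8,\\(v_i/\bar v_{i,k}-1-\gamma)^+,&k\ge9.\end{cases}
\]

\begin{lemma}\label{lem:est}
For every $v_i>0$, we have $\sum_{k\ge0}\E o_{i,k}\le C/\gamma$ and
$\sum_{k\ge0}\E d_{i,k}^2\le C$.
\end{lemma}

\begin{proof}
It suffices to treat $k\ge9$. The waiting times between nonzero terms and the
nonzero terms themselves are geometric on $\{1,2,\dots\}$, with means
$(1+v_i)/v_i$ and $1+v_i$ respectively. Hence $\hat v_{i,k}/v_i=b_k/a_k$, where
each of $a_k,b_k$ is an average of $k$ i.i.d.\ geometric variables rescaled to
have mean one.

Let $Z$ be such a rescaled variable, with success probability $\pi$. For
$\omega\ge0$,
\[
\Pr[Z>1+\omega]\le e^{-\omega},\qquad
\E e^{-\omega Z}=\frac{\pi}{e^{\omega\pi}-1+\pi}\le\frac1{1+\omega}.
\]
The first bound controls all moments of $Z$ uniformly in $\pi$, so
$\E(a_k-1)^8\le C/k^4$. The second gives
\[
\E a_k^{-8}=\frac1{7!}\int_0^\infty\omega^7\,\E e^{-\omega a_k}\,d\omega
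\le\frac1{7!}\int_0^\infty\omega^7(1+\omega/9)^{-9}\,d\omega\le C.
\]
The same bounds hold for $b_k$. Put
$\xi_k:=\max\{a_k/b_k,\,b_k/a_k\}-1=|a_k-b_k|/\min\{a_k,b_k\}$. By the
Cauchy--Schwarz inequality, $\E\xi_k^4\le C/k^2$.

We have $o_{i,k}\le(\zeta_k-\gamma)^+$ with $\zeta_k:=\beta_k+\xi_k+\beta_k\xi_k$.
If $k\le\gamma^{-2}$, then $\beta_k\ge k^{-1/2}$ and $\E\zeta_k\le C\beta_k$.
If $k>\gamma^{-2}$, then $\beta_k\le k^{-1/2}$ and
$\E(\zeta_k-\gamma)^+\le\gamma^{-3}\E\zeta_k^4\le C\gamma^{-3}k^{-2}$. Each range
contributes at most $C/\gamma$.

Finally, $d_{i,k}\le(\xi_k-\beta_k-\gamma)^+$. Therefore
\[
\E d_{i,k}^2\le\frac{\E\xi_k^4}{(\beta_k+\gamma)^2}
\le C\min\{\gamma k^{-1/2},\ \gamma^{-2}k^{-2}\}.
\]
Splitting the sum at $k=\gamma^{-2}$ shows that it is at most $C$.
\end{proof}

\subsection{The selection rule}

Let $p$ maximize $\sum_i\log p_i$ over $\conv(\cB)$; for capacity $K$ this is
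$p_i=K/N$. All $p_i$ are positive, and first-order optimality gives
\begin{equation}\label{eq:p}
\sum_{i\in S}1/p_i\le N\qquad\text{for every }S\in\cB.
\end{equation}
For $t\in[0,1]$ define
\[
\phi_i(t):=\frac{t+\lambda(t+p_i)}{1+\lambda(t+p_i)}.
\]
At the start of a round the rule receives margins $g_1,\dots,g_N\ge0$. Let $k_i$
be the number of earlier rounds in which item $i$ was sold. The rule proceeds as
follows.
\begin{enumerate}
\item Set $w_i:=g_i\bar v_{i,k_i}$.
\item Let $x$ be the lexicographically first maximizer over $\conv(\cB)$ of
\[
\sum_{i:\,w_i>0}w_i\int_1^{x_i}\frac{\phi_i(t)}{t}\,dt.
\]
\item Draw a member of $\cA$ with inclusion probabilities $y_i:=\phi_i(x_i)$.
Delete the items with $g_i=0$ and offer the rest.
\end{enumerate}
The objective in step 2 is concave, since $\phi_i(t)/t$ is decreasing, and it is
finite at $p$. Its $i$th term tends to $-\infty$ as $x_i\to0$, since
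$\phi_i(0)>0$. So a maximizer exists, and $x_i>0$ whenever $w_i>0$. Step 3 is
possible by (E1) with $q=(x+p)/2$. The rule is \emph{scale invariant}: it does not
change if all margins are multiplied by the same positive number.

\begin{lemma}\label{lem:rule}
Fix $S^\circ\in\cB$, and run the rule with $\cF_{\tau-1}$-measurable margins
$0\le g_{\tau,i}\le\min\{1,1/v_i\}$. Let $\kappa_i:=1$ for $i\in S^\circ$ and
$\kappa_i:=1-\gamma^2$ otherwise, and put
$G_\tau:=\sum_{i\in S_\tau}\kappa_ig_{\tau,i}X_{\tau,i}$. Then the deficits
\[
c_\tau:=\Big(\sum_{i\in S^\circ}g_{\tau,i}v_i-\E[G_\tau\mid\cF_{\tau-1}]\Big)^+
\]
satisfy $\E\sum_{\tau=1}^\infty c_\tau\le C\Gamma$.
\end{lemma}

\begin{proof}
Fix a round and write $u_i=g_{\tau,i}v_i$, $o_i=o_{i,k_i}$ and $d_i=d_{i,k_i}$.
By Eq.~(\ref{eq:moments}),
\[
c_\tau=\Big(\sum_{i\in S^\circ}u_i(1-y_i)-(1-\gamma^2)\sum_{j\notin S^\circ}u_jy_j\Big)^+.
\]
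The derivative of the objective at $x$ towards the indicator of $S^\circ$ is
nonpositive, that is,
\[
\sum_{i\in S^\circ:\,w_i>0}w_i\frac{y_i(1-x_i)}{x_i}\le\sum_{j\notin S^\circ}w_jy_j.
\]
The definition of $\phi_i$ gives the identity
\begin{equation}\label{eq:odds}
y_i(1-x_i)=(1-y_i)\big((1+\lambda)x_i+\lambda p_i\big).
\end{equation}
Substituting this, multiplying by $1-\gamma$ and using Eq.~(\ref{eq:gamma}), we
obtain
\begin{equation}\label{eq:foc}
\sum_{i\in S^\circ:\,w_i>0}w_i(1-y_i)\Big(1+\gamma+\frac{2\gamma p_i}{x_i}\Big)
\le(1-\gamma)\sum_{j\notin S^\circ}w_jy_j.
\end{equation}

We now pass from $w$ to $u$. On the right-hand side, $w_j\le u_j(1+\gamma+o_j)$.
For $i\in S^\circ$ with $w_i>0$, the AM--GM inequality gives
\[
u_i\le w_i(1+\gamma+d_i)\le
w_i\Big(1+\gamma+\frac{2\gamma p_i}{x_i}\Big)+\frac{w_id_i^2x_i}{8\gamma p_i}.
\]
Here $w_id_i^2\le u_id_i^2$, because $w_i\le u_i$ when $d_i>0$. Moreover
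$(1-y_i)x_i\le y_i/(1+\lambda)$ by Eq.~(\ref{eq:odds}), and
$8\gamma(1+\lambda)\ge4\lambda$. Hence $u_i(1-y_i)$ exceeds the $i$th term on the
left of Eq.~(\ref{eq:foc}) by at most $u_iy_id_i^2/(4\lambda p_i)$.

If $i\in S^\circ$ and $w_i=0$, then $u_i=0$ or $d_i=2$. Eq.~(\ref{eq:odds}) gives
$1-y_i\le y_i/(\lambda p_i)$, so in this case
$u_i(1-y_i)\le u_iy_id_i^2/(4\lambda p_i)$. Altogether,
\begin{equation}\label{eq:deficit}
c_\tau\le\sum_{i\in S^\circ}\frac{u_iy_id_i^2}{4\lambda p_i}
+(1-\gamma)\sum_{j=1}^Nu_jy_jo_j.
\end{equation}

It remains to sum over rounds. In each round,
$u_iy_i\le\min\{1,v_i\}\Pr[i\in S_\tau\mid\cF_{\tau-1}]$. The number of rounds
that offer $i$ while $k_i=k$ is at most the waiting time from the $k$th to the
$(k+1)$st nonzero count of $i$. This waiting time is independent of
$\bar v_{i,k}$ and has mean $(1+v_i)/v_i\le2/\min\{1,v_i\}$. Therefore
Eq.~(\ref{eq:deficit}) yields
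\[
\E\sum_\tau c_\tau\le\sum_{i\in S^\circ}\frac{\sum_k\E d_{i,k}^2}{2\lambda p_i}
+2(1-\gamma)\sum_{j=1}^N\sum_k\E o_{j,k}
\le\frac{CN}{\lambda}+\frac{CN(1-\gamma)}{\gamma},
\]
by Lemma \ref{lem:est} and Eq.~(\ref{eq:p}). Since
$(1-\gamma)/\gamma=2/\lambda$, the right-hand side is at most $C\Gamma$.
\end{proof}

\subsection{Following a fixed target}

For $\theta\in\mathbb R$, let $\textsc{Follow}(\theta)$ be the policy that starts
with no data and uses the margins $(r_i-\theta)^+$ in every round.

\begin{lemma}\label{lem:follow}
There is an absolute constant $C_1\ge1$ such that, for all $\theta\le z$ and
$n\ge1$, the policy $\textsc{Follow}(\theta)$ satisfies
\[
\E\max_{0\le n'\le n}\sum_{t\le n'}(\theta-Y_t)\le C_1(\Gamma+\sqrt n).
\]
\end{lemma}

\begin{proof}
The claim is trivial for $\theta\le0$, so let $\theta>0$. Let $S^\circ$ maximize
$\sum_{i\in S}v_i(r_i-\theta)^+$ over $\cB$, and let $U$ be the maximum. By
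Eq.~(\ref{eq:target}), $U\ge\theta$. By scale invariance we may analyze the policy
with the margins $g_i=(r_i-\theta)^+/\max\{1,U\}$. Then
$\sum_{i\in S}g_iv_i\le1$ for all $S\in\cB$, including singletons, so Lemma
\ref{lem:rule} applies. Since $\sum_{i\in S^\circ}g_iv_i=\min\{1,U\}\ge\theta$,
\begin{equation}\label{eq:mean}
\E[G_\tau\mid\cF_{\tau-1}]\ge\theta-c_\tau.
\end{equation}
By (E2) and $1-\gamma^2\le2(1-\gamma)=8/(4+\epsilon)$,
\begin{equation}\label{eq:nine}
\sum_{i\in S_\tau}\kappa_ig_iv_i\le1+(1-\gamma^2)(2+\epsilon)\le9.
\end{equation}
Hence $\E G_\tau^2\le171$ by Eq.~(\ref{eq:moments}).

The sum of $\theta-Y_t$ over round $\tau$ equals
$\theta-\sum_{i\in S_\tau}(r_i-\theta)X_{\tau,i}$, which is at most
\[
\theta-G_\tau\le c_\tau-\big(G_\tau-\E[G_\tau\mid\cF_{\tau-1}]\big).
\]
An unfinished round contributes a nonpositive amount, because it consists of sales
at revenues above $\theta$. At most $n$ rounds end in $n$ periods. The claim now
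follows from Lemma \ref{lem:rule} and Doob's $L^2$ inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
If all revenues equal $1$, scale invariance shows that $\textsc{Follow}(0)$ and
$\textsc{Follow}(z)$ are the same policy. We run the former and analyze the
latter, in the notation of the last proof.

Let $m\le T$ be the index of the round containing period $T$. Then
$\sum_{t\le T}(z-Y_t)\le\sum_{\tau\le m}(z-G_\tau)+G'$, where $G'$ is the part of
$G_m$ collected after period $T$. By memorylessness and Eq.~(\ref{eq:nine}),
$\E G'\le9$. Since $\{m\ge\tau\}\in\cF_{\tau-1}$, Eq.~(\ref{eq:mean}) bounds the
regret by $\E\sum_\tau c_\tau+9\le C(1+\Gamma)$.
\end{proof}

\subsection{Bounded weights}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Run the rule with margins $(r_i-\theta_\tau)^+$, where $\theta_1=1$ and
\[
\theta_{\tau+1}=\theta_\tau+\frac{2}{\tau+1}(H_\tau-\theta_\tau),\qquad
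H_\tau:=\sum_{i\in S_\tau}(r_i-\theta_\tau)X_{\tau,i}\ge0.
\]
All targets are nonnegative. Put $\Delta_\tau:=z-\theta_\tau$. Apply Lemma
\ref{lem:rule} with $S^\circ=S^*$ and the margins divided by $V$. Since
$H_\tau\ge VG_\tau$, Eq.~(\ref{eq:target}) gives
$\E[H_\tau\mid\cF_{\tau-1}]\ge z-Vc_\tau$ whenever $\Delta_\tau\ge0$.

Let $\eta_\tau:=H_\tau-\E[H_\tau\mid\cF_{\tau-1}]$ and
$\Xi_m:=\max_{j\le m}|\sum_{\tau\le j}\eta_\tau|$. Eq.~(\ref{eq:moments}) gives
$\E\eta_\tau^2\le3V^2$, so $\E\Xi_m\le4V\sqrt m$ by Doob's inequality. The update
can be written as
\[
\tbinom{\tau+1}{2}\Delta_{\tau+1}=\tbinom{\tau}{2}\Delta_\tau+\tau(z-H_\tau).
\]
Fix $m\ge1$ and let $\sigma\le m$ be the last index with $\Delta_\sigma\le0$. It
exists because $\Delta_1\le0$. Summing from $\sigma$ to $m$ gives
$\binom{m+1}{2}\Delta_{m+1}\le\sigma+\sum_{\sigma<\tau\le m}\tau(Vc_\tau-\eta_\tau)$.
Summation by parts gives $|\sum_{\tau\le j}\tau\eta_\tau|\le2j\,\Xi_j$, and so
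\begin{equation}\label{eq:delta}
\frac{m+1}{2}\Delta_{m+1}^+\le1+\frac Vm\sum_{\tau\le m}\tau c_\tau+4\Xi_m.
\end{equation}
Divide by $(m+1)/2$ and sum over $m$. As $\sum_{m\ge\tau}2\tau/(m(m+1))=2$,
\begin{equation}\label{eq:deltasum}
\E\sum_{\tau\le T}\Delta_\tau^+\le CV(\sqrt T+\Gamma).
\end{equation}

Let $\ell_\tau\ge1$ be the length of round $\tau$. The sum of $z-Y_t$ over this
round is
\[
\ell_\tau\Delta_\tau+\theta_\tau-H_\tau
=\big(\ell_\tau-\tfrac12\big)\Delta_\tau
+\tfrac{\tau+1}{2}\Delta_{\tau+1}-\tfrac{\tau}{2}\Delta_\tau.
\]
An unfinished round contributes at most $\ell_\tau\Delta_\tau^+$. Telescoping and
using Eq.~(\ref{eq:delta}), we obtain
\[
\sum_{t\le T}(z-Y_t)\le\sum_{\tau\le T}\ell_\tau\Delta_\tau^+
+\frac32+V\sum_\tau c_\tau+4\Xi_T.
\]
Since $\E[\ell_\tau\mid\cF_{\tau-1}]\le1+V$, the claim follows from
Eq.~(\ref{eq:deltasum}) and Lemma \ref{lem:rule}.
\end{proof}

\subsection{Searching for the target}\label{sec:search}

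With unbounded weights a single round can fill the horizon, so the target must be
allowed to change within a round. The next lemma uses only Lemma
\ref{lem:follow}. It assumes nothing about targets above $z$.

\begin{lemma}\label{lem:phase}
For every $a\in[0,1]$ and $n\ge1$ there is a policy such that, for every
$n'\le n$,
\[
\E\Big(\sum_{t\le n'}(z-Y_t)\Big)^+\le\frac n4\,|z-a|+C(\Gamma+\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $f\in(0,1/4]$ and $D\ge3$ be absolute constants, to be fixed at the end. Put
\[
h:=C_1(\Gamma+\sqrt n)/f\ge1,\qquad\delta:=Dh/n,\qquad\Lambda:=33/32.
\]
Define levels $\theta_k$, $k\in\mathbb Z$, by $\theta_0=a$ and
$\theta_{k+1}-\theta_k=\delta_k:=\delta\Lambda^{\max\{k,0\}}$. Then
$\delta_k=\delta+(\theta_k-a)^+/32$.

A \emph{test} at level $k$ runs a fresh copy of $\textsc{Follow}(\theta_k)$. It
\emph{fails} as soon as its cumulative shortfall $\sum_t(\theta_k-Y_t)$ exceeds
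$h$. It \emph{passes} if it lasts $n_k:=\lceil3h/\delta_k\rceil\le n$ periods
without failing. The policy starts at level $0$, moves up one level after a pass,
and moves down one level after a failure.

Let $k^*$ be the largest $k$ with $\theta_k\le z$. Write
$\delta^*:=\delta_{k^*}$ and $Q:=1+|z-a|/\delta$. Then
\begin{equation}\label{eq:kstar}
\delta^*\le\delta+|z-a|/32,\qquad\max\{-k^*,0\}\le Q,\qquad
\Lambda^{\max\{k^*,0\}}\le Q.
\end{equation}
By Lemma \ref{lem:follow} and Markov's inequality, a test at a level $k\le k^*$
fails with conditional probability at most $f$.

For the analysis, let the walk continue after period $n'$, so that every test has
an outcome. Let $J$ be the number of tests at level $k^*$ begun by period $n'$,
and let $F$ be the number of these that fail. Then $\E F\le f\,\E J$ and
$J\le F+n/n_{k^*}+1$. Hence
\begin{equation}\label{eq:F}
\E F\le f\,(n\delta^*/h+2).
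\end{equation}

Call the sum of $z-Y_t$ over a test its \emph{cost}. A passed test at level $k$
costs at most $n_k(z-\theta_k)+h$. The first $\ell$ periods of any test cost at
most $(\ell-1)(z-\theta_k)+2h$, because the shortfall is at most $h$ before the
last of them and one period costs at most $1\le h$.

\emph{Levels $k\ge k^*$.} The quantity $z-\theta_k+\delta_k$ is decreasing in $k$
and is at most $2\delta^*$ at $k^*$. So a passed test costs at most
$2\delta^*n_k-2h$. A failed test, or the test cut off at period $n'$, costs at
most $2\delta^*\ell+2h$ if it has $\ell$ periods. The walk crosses the edge between
$k$ and $k+1$ downwards no more often than upwards, except possibly once more when
$k<0$. Thus the failures above $k^*$ outnumber the passes at levels $k\ge k^*$ by
at most $\max\{-k^*,0\}$. The total cost of these levels is therefore at most
\[
2\delta^*n+2h(Q+F+1).
\]

\emph{Levels $k<k^*$.} Call $j=k^*-k$ the depth. We have
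$z-\theta_k\le\sum_{l=k}^{k^*}\delta_l\le33\Lambda^j\delta_k$, so a test at depth
$j$ costs at most $101h\Lambda^j$. Such a test multiplies $\Lambda^j$ by a factor
with conditional mean at most $\frac34\Lambda^{-1}+\frac14\Lambda<0.99$. Hence,
over an excursion below $k^*$ that starts at depth $j$, these cost bounds have
expected sum at most $10100\,h\Lambda^j$. There is one initial excursion, from
depth $k^*$, if $k^*\ge1$. Every other excursion starts at depth $1$ after one of
the $F$ failures at level $k^*$.

The bounds for both groups of levels are nonnegative, so their sum also bounds the
positive part of the total cost. By Eqs.~(\ref{eq:kstar}) and (\ref{eq:F}), there
is a constant $C_2\ge4$, independent of $f$ and $D$, such that
\[
\E\Big(\sum_{t\le n'}(z-Y_t)\Big)^+\le2\delta^*n+C_2h(Q+\E F)
\le(2+C_2f)\delta^*n+C_2h(Q+1).
\]
Take $f=1/C_2$ and $D=8C_2$. The right-hand side is then at most
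$(\frac3{32}+\frac18)\,n|z-a|+Ch$, which proves the lemma.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Divide time into phases $j=0,1,\dots$ of lengths $T_j=2^j\lceil\Gamma\rceil$.
Phase $0$ is played arbitrarily. Phase $j\ge1$ uses Lemma \ref{lem:phase} with
$n=T_j$ and with $a$ equal to the average revenue of phase $j-1$.

If $T\le T_0$, the trivial bound $T$ on the regret suffices. Otherwise let $J$ be
the phase containing period $T$. Then $J\le\log_2(1+T/\Gamma)$ and $T_J\le2T$. Let
$e_j$ be the sum of $z-Y_t$ over the periods $t\le T$ of phase $j$. In phase
$j\ge1$ we have $T_j|z-a|=2|e_{j-1}|$. Since $e_j=2e_j^+-|e_j|$, Lemma
\ref{lem:phase} gives
\[
\E e_j\le\E|e_{j-1}|-\E|e_j|+C(\Gamma+\sqrt{T_j}),\qquad1\le j\le J.
\]
This telescopes. As $|e_0|\le T_0$, the regret is at most
\[
2T_0+C(J\Gamma+\sqrt T)\le C\big(\sqrt T+\Gamma\log(1+T/\Gamma)\big).\qedhere
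\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{The upper bounds}

Apply Theorem \ref{thm:upper} with $\Gamma=NK/s\in[1,N^2]$. This gives the upper
bound in (d). Since $1+T/\Gamma\le\Gamma(1+\sqrt T/\Gamma)^2$, we also have
\[
\Gamma\log(1+T/\Gamma)\le2\Gamma\log N+2\sqrt T.
\]
The upper bounds in (a)--(c) follow when $M=NK/s$. They are trivial when
$M\ge T/4$.

In the remaining case, $M=\sqrt{NT}<\min\{T/4,NK/s\}$, so
$1<K\sqrt{N/T}<K/4$. Put $d:=\lceil K\sqrt{N/T}\rceil\le2K\sqrt{N/T}<K/2$, and run
the policy for benchmark capacity $K-d$ with $s+d$ extra slots. Its parameter
satisfies $1\le\Gamma\le NK/d\le M$ and $\Gamma\le N^2$. Keeping the (at most)
$K-d$ items of an optimal assortment with the largest $r_iv_i$ retains at least a
fraction $1-d/K$ of its revenue. So the change of benchmark costs at most
$Td/K\le2M$, and the upper bounds follow.

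\subsection{The neighboring argument}

Fix a policy and put $L:=K+s$. Its regret is a continuous function of the choice
probabilities, so we may use zero or infinite weights as limits of admissible
instances. Besides the chain rule for KL-divergence, we use Pinsker's inequality,
$|\E_PZ-\E_{P'}Z|\le\sqrt{\kl(P\|P')/2}$ for $Z\in[0,1]$, and the
Bretagnolle--Huber inequality, $P(A)+P'(A^c)\ge\frac12e^{-\kl(P\|P')}$; see
\cite[Chapters 14--15]{LS}.

Suppose the weight of one offered item is raised from $w\ge0$ to $b$. Let $W\ge1$
be the value of $1+v(S_t)$ before the change. By $\log x\le x-1$, the divergence of
the old choice distribution from the new one is
\begin{equation}\label{eq:kl}
\frac wW\log\frac wb+\log\frac{W+b-w}{W}\le\frac{(b-w)^2}{b}.
\end{equation}

We first prove the lower bound $cM$. Set all revenues to $1$. Let
$\eta_0:=8s/(8s+K)$, take $\eta\in[\eta_0,1]$, and put
\[
b:=\min\Big\{\frac1{2K},\ \frac{N}{12TL\eta^2}\Big\}.
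\]
For $S_0\subseteq[N]$, let $P_{S_0}$ and $\E_{S_0}$ refer to the instance with
weight $b$ on $S_0$ and $(1-\eta)b$ elsewhere. The condition $\eta\ge\eta_0$ means
$s(1-\eta)\le K\eta/8$, which limits the value of the extra slots. For $|S_0|=K$
and $|S|\le L$ it gives
\[
Kb-v(S)\ge\eta b\big(\tfrac78K-|S\cap S_0|\big).
\]
In particular $v(S)\le\frac98Kb<1$, so these instances belong to the classes in
(a), (b) and (c). By concavity of $x/(1+x)$,
\begin{equation}\label{eq:single}
R(S_0)-R(S)\ge\frac{\eta b}{(1+Kb)^2}\big(\tfrac78K-|S\cap S_0|\big).
\end{equation}

Draw $S_0$ uniformly among the sets of size $K$, draw $I$ uniformly from $S_0$, and
let $S':=S_0\setminus\{I\}$. Given $S'$, the item $I$ is uniform outside $S'$. Let
$N_i$ count the periods that offer item $i$. Since $\sum_iN_i\le TL$, the average
of $\E_{S'}N_I$ is at most
\[
\frac{TL}{N-K+1}\le\frac{4TL}{3N}\le\frac T3.
\]
By Eq.~(\ref{eq:kl}), $\kl(P_{S'}\|P_{S_0})\le\eta^2b\,\E_{S'}N_I$, which has
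average at most $1/9$. Pinsker's and Jensen's inequalities now bound the average of
$\E_{S_0}N_I$ by $T(1/3+1/\sqrt{18})\le7T/12$. Equivalently, the average of
$\E_{S_0}\sum_t|S_t\cap S_0|$ is at most $7KT/12$. By Eq.~(\ref{eq:single}), the
average regret is at least
\[
\frac49\cdot\frac7{24}\,TK\eta b\ge\frac1{96}\min\Big\{T\eta,\ \frac{NK}{L\eta}\Big\}.
\]

Choose $\eta$ to be the point of $[\eta_0,1]$ nearest to $\sqrt{NK/(LT)}$. Since
$\eta_0\le8s/L$, the last minimum is at least $\min\{T,\sqrt{NKT/L},NK/(8s)\}$.
Since $L\le2\max\{K,s\}$, we have $NKT/L\ge M^2/2$. The worst-case regret is
therefore at least $M/768$.

\subsection{The square-root term and the logarithm}

The $\sqrt T$ term comes from a two-item construction, as in \cite{CWZ}. Let
$\eta=1/(12\sqrt T)$, $r_1=1$, $r_2=1/4$, $v_1=1/3\pm\eta$ and $v_2\ge1/3$, with
all other weights zero. Then
\[
R(\{1\})=\frac14\pm\frac{3\eta}{4(1+v_1)},\qquad
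R(\{1,2\})=\frac14\pm\frac{3\eta}{4(1+v_1+v_2)},
\]
and omitting item $1$ never helps. For $K\ge2$ take $v_2=1/3$, so that the total
weight is below $1$. For $K=1$ take $v_2=\infty$, so that $R(\{2\})=R(\{1,2\})$.
In both cases the benchmark equals the unconstrained optimum, and no period has
negative expected regret.

Offering item $2$ loses at least $\eta/11$ under the plus sign, and omitting it
loses at least $\eta/11$ under the minus sign. By Eq.~(\ref{eq:kl}), the
divergence between the two laws is at most $12T\eta^2=1/12$. By Pinsker's
inequality the two regrets add up to at least $\frac34T\eta/11\ge c\sqrt T$. This
completes the proof of (a)--(c).

For (d), let $K=1$, $r_1=1/2$, $v_1=\infty$, and $r_i=1$ for $i\ge2$. Under $P_0$
all items $i\ge2$ have weight zero, and the benchmark is $1/2$. Under $P_i$ item
$i$ has weight $3$ instead, and the benchmark is $3/4$. Again no period has
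negative expected regret. Let $\rho$ be the worst-case regret of the policy, and
let $N_i'$ count the periods that offer item $i$ but not item $1$.

Under $P_0$, each period without item $1$ loses $1/2$. So some $i\ge2$ has
$\E_0N_i'\le2\rho L/(N-1)$, and for this $i$,
\[
\kl(P_0\|P_i)=(\log4)\,\E_0N_i'\le4\rho L/N=:x.
\]
Under $P_i$, each period not counted by $N_i'$ loses at least $1/4$. Thus
$\rho\ge\frac T4P_0[N_i'>T/2]$ and $\rho\ge\frac T8P_i[N_i'\le T/2]$. The
Bretagnolle--Huber inequality gives $\rho\ge Te^{-x}/24$, that is,
$xe^x\ge TL/(6N)$. Since $e^{2x}\ge1+xe^x$ and $s\le L\le2s$,
\[
\rho\ge\frac N{8L}\log\Big(1+\frac{TL}{6N}\Big)
\ge c\,\frac Ns\log\Big(1+\frac{Ts}{N}\Big).
\]
Together with the bound $c\sqrt T$ above, this proves (d), and Theorem
\ref{thm:main} follows. \qed

\end{document}
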